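# One Adaptive Design for Every Effect When N Equals One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an N-of-1 experiment with carryover, the randomization is usually chosen to suit one causal effect and can be poor for others. We show that an adaptive experiment avoids this choice. We work in the linear time-invariant model of Liang and Recht, with binary treatments and an arbitrary fixed baseline of mean square $\sigma^2$. Our design makes the treatment imitate the spectrum of the individual's own baseline. Suppose the impulse response $g$ vanishes from lag $K$ on and the trial has length $T\ge CK\log K$. Then this one design estimates every linear effect $\langle q,g\rangle$ without bias and with variance $O(\sigma^2\|q\|_2^2/T)$. In the worst case, no design built for a single $q$ does better by more than a constant factor. Every non-adaptive design loses a factor of order $K$ for some $q$, and every design with $r$ fixed batches loses order $K^{1/r}$. In the same setting, we obtain finite-sample confidence intervals and a test that detects any effect within two logarithmic factors of an oracle who knows $g$. For fixed $K$ and $T\to\infty$, under bounds on the entries of $g$ and the baseline, a variant is within a factor $\pi/2$ of optimal for all $q$ at once.

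## 1 Introduction

An N-of-1 trial randomizes treatment over time within one individual, so its conclusions are about that individual. Its main difficulty is that a treatment can keep acting after it has stopped. Liang and Recht [1] describe this carryover by a convolution,
$$y_t=\sum_{k=0}^{t}g_kx_{t-k}+e_t,\qquad t=0,\dots,T-1. \tag{1}$$
Here $x_t\in\{0,1\}$ is the treatment, $g$ is the impulse response, and $e$ is the baseline that would be seen without treatment. The baseline is fixed and has no probability model. They analyze treatments assigned by independent coin flips. They ask whether better designs, including adaptive ones, could learn more from a short trial.

The answer so far has been that the best design depends on the question. Coin flips suit the effect at a single lag, and long runs of treatment suit a cumulative effect. Guo and Liang [2] quantify this dependence for Markov designs. But an individual runs one trial and may have many questions: how fast the drug acts, how much it helps in total, and which dosing schedule works best.

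Must the question be chosen before the experiment? In model (1), with carryover lasting $K$ steps and $T\ge CK\log K$, we show that it need not be. A single adaptive design estimates every linear effect at the minimax rate for that effect (Theorem 1). Adaptivity is essential: a design fixed in advance loses a factor of order $K$, and order $\log K$ batches are needed to bring the loss down to a constant (Theorem 2). The same experiment detects the presence of an effect at a rate that depends on $K$ only through logarithms (Theorem 4). The constants in these finite-sample results are large. For fixed $K$, long trials and suitably bounded $g$ and $e$, we give explicit upper and lower constants whose ratio is $\pi/2$ (Theorem 3).

### 1.1 Foundational Related Work

**Causal inference.** Design-based analysis treats potential outcomes as fixed and draws all its guarantees from the randomization. It was developed for time series in [3], and for regression estimators in [4]. We keep this viewpoint. Our procedure uses no stationarity or smoothness of the baseline and does not need to know its size.

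**System identification.** Under stationary noise, the variance of an estimated frequency response is approximately proportional to the noise spectrum divided by the input spectrum [5]. An input whose spectrum is proportional to that of the noise therefore equalizes accuracy across frequencies. Shaping inputs in this way is classical [5, 6], and it can be done adaptively when the noise follows a parametric model [7]. Finite-sample identification with adversarial noise has been analyzed for independent inputs [8].

**Combining the two.** We show that the classical principle survives when the noise is an arbitrary sequence and the input is binary. There are three obstacles. The baseline's spectrum can change just when the design has learned it. A binary sequence cannot have an arbitrary spectrum. Finally, errors at different frequencies must not add up coherently. We handle these with a tracking rule, an anti-concentration bound, and an exact symmetry of the experiment.

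## 2 Treatment Effects with Temporal Interference: Design and Estimator

### 2.1 Convolutions

We write $[n]=\{0,\dots,n-1\}$, use $*$ for linear convolution, and use $\circledast$ for circular convolution of length $n$. The symbols $c,C,p$ denote positive universal constants, and $c,C$ may change between occurrences.

Let $\Omega=\{2\pi k/n:k\in[n]\}$, taken modulo $2\pi$, and let $\operatorname{avg}$ denote the average over $\omega\in\Omega$. For filters we use the transform $G(\omega)=\sum_kg_k\exp(-\mathrm i\omega k)$, and likewise $Q$ and $H$ for $q$ and $h$. For a signal $z\in\mathbb R^n$ we normalize: $Z(\omega)=n^{-1/2}\sum_tz_t\exp(-\mathrm i\omega t)$. Thus, for $q,g\in\mathbb R^n$,
$$\langle q,g\rangle=\operatorname{avg}(\overline QG),\qquad \operatorname{avg}|Q|^2=\|q\|_2^2,\qquad \operatorname{avg}|Z|^2=\|z\|_2^2/n .$$
We write $\|H\|_\infty$ for the supremum of $|H|$ over all real frequencies.

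Given an even function $\Phi\ge0$ on $\Omega$, a *Gaussian vector with spectrum $\Phi$* is a centered Gaussian $u\in\mathbb R^n$ with $\mathbb E u_tu_s=\operatorname{avg}[\Phi(\omega)\exp(\mathrm i\omega(t-s))]$.

### 2.2 Estimands

The response $g$ has *memory $K$* if $g_k=0$ for all $k\ge K$. The estimands are the linear effects $\tau(q)=\langle q,g\rangle$. They include single lags, cumulative effects, and the difference in average outcome between any two treatment paths. We measure the baseline by
$$\sigma(e)^2=\|e\|_2^2/T .$$

A *design* chooses $x_t$ as a function of $y_0,\dots,y_{t-1}$ and a random seed. It has *$r$ batches* if there are fixed times $0=t_0<\dots<t_r=T$ such that the treatments in $[t_{i-1},t_i)$ depend only on the seed and the outcomes before $t_{i-1}$. A non-adaptive design has one batch.

### 2.3 Estimation from an Adaptive Design

Fix a period $n\ge4$ with $T\ge16n$, and suppose that $g$ has memory $n$. Put $J=\lfloor T/4n\rfloor-1$, so that $J\ge T/8n$. The trial consists of blocks $j=0,\dots,J$ of length $4n$. Leftover time is unused.

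In a *probing* block with pattern $z_j\in\{\pm1\}^n$, we apply $(\mathbf 1+z_j)/2$ twice and then $(\mathbf 1-z_j)/2$ twice. In a *listening* block we give no treatment and set $z_j=0$. Let $v_j\in\mathbb R^n$ be the outcomes in the second quarter of the block minus those in the fourth. Let $d_j$ be the same difference for the baseline. Repeating the pattern makes the convolution circular, so
$$v_j=g\circledast z_j+d_j,\qquad V_j(\omega)=G(\omega)Z_j(\omega)+D_j(\omega). \tag{2}$$

**The design.**

1. Draw weights $\lambda(\omega)=\lambda(-\omega)$, independently for each pair $\{\omega,-\omega\}$. Each is distributed as the minimum of $n$ and the reciprocal of a uniform variable on $(0,1)$.
2. Block $0$ probes with a uniformly random cyclic shift of $(-1,1,\dots,1)$, multiplied by a random sign. Set $F_1\equiv1$.
3. For $j=1,\dots,J$, put
$$\mu_j=\operatorname{avg}(\lambda F_j),\qquad \Phi_j=\tfrac12F_j\,(1+\lambda/\mu_j),$$
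and flip a fair coin.
   - On heads, listen and update
$$F_{j+1}=\frac13\Big(1+F_j+\frac{|V_j|^2}{\operatorname{avg}|V_j|^2}\Big),$$
reading the ratio as $1$ if $v_j=0$.
   - On tails, set $F_{j+1}=F_j$ and probe with $z_j=\operatorname{sign}(u_j+w_j)$. Here $u_j$ is a fresh Gaussian vector with spectrum $\Phi_j$, and $w_j$ is an independent standard Gaussian vector.

The function $F_j$ is a short-memory record of the baseline's spectrum. The weights $\lambda$ are needed only for the test in Section 4. By induction, $F_j$ and $\Phi_j$ are even, have average $1$, and satisfy $F_j\ge1/3$ and $\Phi_j\ge1/6$.

**The estimator.** At frequency $\omega$, retain the set $\mathcal N(\omega)$ consisting of block $0$ and the probing blocks with $|Z_j(\omega)|\ge1/40$. Since $|Z_0(\omega)|\ge2/\sqrt n$, the ratios
$$R_j(\omega)=V_j(\omega)/Z_j(\omega),\qquad j\in\mathcal N(\omega),$$
are well defined. For real numbers $\xi_1,\dots,\xi_N$, let $\operatorname{HL}(\xi)$ be the Hodges–Lehmann statistic [9]. This is the median of the $N^2$ averages $(\xi_j+\xi_k)/2$, taking the midpoint when $N$ is even. Define
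$$\widehat G(\omega)=\frac2n\sum_{\zeta^n=1}\zeta\,\operatorname{HL}\big(\operatorname{Re}\bar\zeta R_j(\omega):j\in\mathcal N(\omega)\big). \tag{3}$$
We have $\widehat G(-\omega)=\overline{\widehat G(\omega)}$, so $\widehat G$ is the transform of a real vector $\widehat g\in\mathbb R^n$. We set $\widehat\tau(q)=\langle q,\widehat g\rangle$. Neither the design nor $\widehat g$ depends on $q$.

### 2.4 Why Imitation Helps

Consider the cumulative effect, where $q$ consists of $K$ ones. Take $g=0$ and $e_t\equiv\sigma$. The variance formula in [1] gives approximately $4\sigma^2K^2/T$ for coin flips and the method-of-moments estimator. The baseline is concentrated at the frequency where $|Q|^2$ is largest. A weekly rhythm causes the same trouble for an estimand that compares weekly schedules.

Heuristically, a design with spectrum $\Phi$ and a baseline with spectrum $S$ give a variance proportional to $\operatorname{avg}(|Q|^2S/\Phi)/T$. A baseline of limited energy can be large on only a few frequencies. The design can afford to be equally large there, which caps the ratio $S/\Phi$. For the cumulative effect, this reduces $K^2/T$ to $K/T$, and it does so without using $q$.

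### 2.5 Connection to Existing Approaches

**Time series experiments.** The closest work is [2], which optimizes Markov designs for least squares under independent Gaussian errors, for either one target or a class of targets. Switchback designs for the global effect are studied in [10, 11, 12]. They allow more general responses than (1). These designs are all fixed in advance, so Theorem 2(b) applies to them in our model. Adaptive design with fixed potential outcomes and no carryover is studied in [13].

**Active identification.** For a filter of length $K$ observed in white Gaussian noise, Tu, Boczar and Recht [14] show that adaptive inputs can save at most a factor $\log K$ in estimating $\|G\|_\infty$, compared with passively identifying the filter. Against an adversarial baseline, we find a saving of order $K/\log K$ for identification in this norm (Corollary 1). Gains from active inputs in stochastic state-space models appear in [15].

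**Borrowed tools.** Repeating a pattern is the cyclic prefix of digital communication [16], and (2) is the circular model of [1]. Latent Gaussian assignments are used in [17]. Estimation under symmetric noise with only a small fraction of good observations is studied in [18]. The weights $\lambda$ come from precision sampling [19].

## 3 Variance and Optimality

### 3.1 Variance of the Estimator

Define the empirical spectrum of the baseline by $S(\omega)=(J+1)^{-1}\sum_{j=0}^J|D_j(\omega)|^2$. Since $\sum_j\|d_j\|_2^2\le2\|e\|_2^2$,
$$\operatorname{avg}S\le16\,\sigma(e)^2. \tag{4}$$

**Theorem 1 (Every effect from one design).** *Let $n\ge4$ and $T\ge Cn\log n$. For every $g$ with memory $n$, every $e\in\mathbb R^T$ and every $q\in\mathbb R^n$, the estimator $\widehat\tau(q)$ is unbiased, and*
$$\operatorname{var}\widehat\tau(q)\le\frac CT\operatorname{avg}\big(|Q|^2\min\{S,\sigma(e)^2\}\big)\le\frac{C\sigma(e)^2\|q\|_2^2}{T}.$$

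In effect, the design cuts off the peaks of the baseline's spectrum. The final bound does not involve $n$. One may therefore take $n$ of order $T/\log T$, and the design then depends on $T$ alone.

The proof rests on one observation. In a listening block $V_j=D_j$, so **$F_j$ depends only on the baseline and the earlier coins**. Given $\lambda$ and the coins, the patterns $z_j$ are therefore independent. The law of each is invariant under cyclic shifts and under a change of sign.

We also need three lemmas, which are proved in the appendix. The first says that the baseline cannot surprise the design too often. Let $P_j=|D_j|^2/\operatorname{avg}|D_j|^2$, with $P_j\equiv1$ if $d_j=0$.

**Lemma 1 (Tracking).** *Fix $\omega$ and suppose $J\ge8\log_3n$. With probability at least $1-\exp(-J/512)$, at least $J/8$ probing blocks $j\ge1$ satisfy $P_j(\omega)\le9F_j(\omega)$.*

The second says that rounding to a binary pattern preserves the requested power with constant probability.

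**Lemma 2 (Binary patterns).** *Let $u$ be Gaussian with spectrum $\Phi$, where $\operatorname{avg}\Phi=1$. Let $w$ be an independent standard Gaussian vector, and put $z=\operatorname{sign}(u+w)$. If $\Phi(\omega)\ge1/6$, then*
$$\mathbb P\big(|Z(\omega)|\ge\sqrt{\Phi(\omega)}/15\big)\ge1/2000 .$$

The third says that a constant fraction of informative blocks is enough.

**Lemma 3 (Random signs).** *Let $\xi_1,\dots,\xi_N$ be fixed real numbers multiplied by independent random signs. Let $W(t)=\#\{(j,k):\xi_j+\xi_k>2t\}$.*

*(a) We have $\mathbb EW(0)\le N^2/2$. For all $t$ and all $a>0$, $\mathbb P(W(t)\ge\mathbb EW(t)+a)\le\exp(-a^2/2N^3)$.*

*Suppose also that at least $M\ge1$ of the numbers have modulus at most $\rho>0$.*

*(b) If $3\rho/M\le t\le\rho$, then $\mathbb EW(t)\le N^2/2-M^2t/(12\rho)$.*

*(c) If $0<t\le\rho$, then $\mathbb P(|\operatorname{HL}(\xi)|>t)\le2\exp\big(-M^4t^2/(288N^3\rho^2)\big)$.*

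The first two lemmas combine as follows. Write $\mu=J^{-1}\sum_{j=1}^J\mu_j$.

**Proposition 1 (Informative blocks).** *Condition on $\lambda$, fix $\omega$, and suppose $J\ge8\log_3n$. With probability at least $1-2\exp(-cJ)$, at least $pJ$ retained blocks satisfy*
$$\Big|\frac{D_j(\omega)}{Z_j(\omega)}\Big|^2\le C\min\Big\{S(\omega),\ \sigma(e)^2,\ \frac{\mu\,\sigma(e)^2}{\lambda(\omega)}\Big\}. \tag{5}$$

*Proof.* Start with the $J/8$ blocks from Lemma 1. Discard a block if
$$|D_j(\omega)|^2>96S(\omega),\qquad \operatorname{avg}|D_j|^2>96\operatorname{avg}S,\qquad\text{or}\qquad \mu_j>96\mu .$$
By Markov's inequality, each condition discards at most $(J+1)/96\le J/48$ blocks. At least $J/16$ remain, and they are determined by $\lambda$ and the coins.

For a remaining block, (4) gives $|D_j(\omega)|^2\le C\min\{S(\omega),\sigma(e)^2F_j(\omega)\}$. We also have
$$\Phi_j(\omega)\ge\max\Big\{\frac16,\ \frac{F_j(\omega)}2,\ \frac{F_j(\omega)\lambda(\omega)}{192\mu}\Big\}.$$
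Hence $|D_j(\omega)|^2/\Phi_j(\omega)$ obeys the bound in (5).

Given the coins, the patterns are independent. By Lemma 2 and a Chernoff bound, at least $J/64000$ remaining blocks have $|Z_j(\omega)|\ge\sqrt{\Phi_j(\omega)}/15>1/40$, except with probability $\exp(-cJ)$. These blocks are retained and satisfy (5). ∎

*Proof of Theorem 1.* By (2), $R_j=G+D_j/Z_j$. The statistic $\operatorname{HL}$ commutes with translations, and $\frac2n\sum_\zeta\zeta\operatorname{Re}(\bar\zeta G)=G$ because $\sum_\zeta\zeta^2=0$. The error is therefore
$$\Delta(\omega):=\widehat G(\omega)-G(\omega)=\frac2n\sum_{\zeta^n=1}\zeta\,\Delta_\zeta(\omega),\qquad \Delta_\zeta=\operatorname{HL}\big(\operatorname{Re}(\bar\zeta D_j/Z_j):j\in\mathcal N\big).$$

*One frequency.* Put $B=\min\{S(\omega),\sigma(e)^2\}$. If $B=0$, then every $D_j(\omega)$ vanishes and $\Delta(\omega)=0$. Otherwise, condition on $\lambda$, the coins, and every pattern up to its sign. This determines $\mathcal N(\omega)$ and the event in Proposition 1, and it leaves the signs independent and uniform. Apply Lemma 3(c) with $M\ge pJ$, $N\le2J$ and $\rho^2=CB$. Removing the conditioning gives
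$$\mathbb P\big(|\Delta_\zeta(\omega)|>s\rho\big)\le4\exp(-cJs^2),\qquad0<s\le1. \tag{6}$$

We also have a deterministic bound. Retained blocks have $|Z_j(\omega)|^{-1}\le20\sqrt n$. By (4), $|D_j(\omega)|^2\le2JS(\omega)\le32nJB$. Thus $\Delta_\zeta(\omega)^2\le Cn^2JB$ always. Integrating (6),
$$\mathbb E\Delta_\zeta(\omega)^2\le CB/J+Cn^2JB\exp(-cJ)\le CB/J,$$
since $J\ge C\log n$. By convexity, $\mathbb E|\Delta(\omega)|^2\le CB/J$.

*Different frequencies.* Negating all patterns preserves their joint law and negates $\Delta$. Hence $\widehat g$ is unbiased, and in fact $\widehat g-g$ is symmetric about zero.

Shifting all patterns cyclically by one step also preserves their law. It leaves $\mathcal N(\omega)$ unchanged and multiplies each $D_j(\omega)/Z_j(\omega)$ by the $n$th root of unity $\exp(\mathrm i\omega)$. Reindexing the sum over $\zeta$ shows that $\Delta(\omega)$ is multiplied by the same factor. Therefore
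$$\mathbb E\big[\Delta(\omega)\overline{\Delta(\omega')}\big]=\exp(\mathrm i(\omega-\omega'))\,\mathbb E\big[\Delta(\omega)\overline{\Delta(\omega')}\big],$$
and this expectation vanishes for $\omega\ne\omega'$. It follows that
$$\operatorname{var}\widehat\tau(q)=\frac1{n^2}\sum_\omega|Q(\omega)|^2\,\mathbb E|\Delta(\omega)|^2\le\frac{C}{nJ}\operatorname{avg}\big(|Q|^2\min\{S,\sigma(e)^2\}\big).$$
Finally, $nJ\ge T/8$. ∎

### 3.2 Lower Bounds

Fix $\sigma>0$. Call a set $\mathcal H$ of nonzero responses *hidden* from a design if the following holds. For any tests $(\varphi_h)_{h\in\mathcal H}$, where $\varphi_h$ must decide between $g=0$ and $g=h$, there are $h\in\mathcal H$, $g\in\{0,h\}$ and a fixed baseline with $\sigma(e)\le\sigma$ under which $\varphi_h$ errs with probability at least $1/4$.

**Theorem 2 (Optimality and the need for adaptivity).**

*(a) If $0<\|h\|_2\le\sigma/(8\sqrt T)$, then $\{h\}$ is hidden from every design.*

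*(b) Let $K\ge5$ and $r\ge1$. There is a finite set $\mathcal H$ of responses with memory $K$ that is hidden from every design with $r$ batches. Each $h\in\mathcal H$ satisfies*
$$\|h\|_2^2\ge\frac{c\,\sigma^2K^{1/r}}{T},\qquad\|H\|_\infty^2\ge\frac{c\,\sigma^2K^{1+1/r}}{T}.$$

An estimator of $\tau(q)$ gives a test by thresholding. Taking $h$ proportional to $q$ in (a) shows that every design and estimator has worst-case mean squared error at least $c\sigma^2\|q\|_2^2/T$. So Theorem 1 is optimal for each $q$ separately.

Taking $q=h$ in (b) shows that an $r$-batch design has worst-case mean squared error at least $cK^{1/r}\sigma^2\|q\|_2^2/T$ for some $q$. This holds even if the estimator is tailored to $q$. The guarantee of Theorem 1 thus requires $r\ge c\log K$. With $n$ of order $T/\log T$, our design uses $O(\log n)$ batches, which is the optimal order for memory $n$. The hard estimands in (b) are oscillating contrasts, which measure the response to a particular dosing frequency.

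*Proof.* Put $\sigma_0=\sigma/4$. In each part we draw $e$, and in (b) also $h$, from a law that is the same under both hypotheses and independent of the seed. We show that $\mathbb E\sigma(e)^2\le2\sigma_0^2$. We also show that the two laws of the data, with $h$ revealed, have Kullback–Leibler divergence at most $1/8$.

This suffices. By Pinsker's inequality, the error probability is at least $3/8$ under one hypothesis. By Markov's inequality, $\sigma(e)>\sigma$ has probability at most $1/8$. So some fixed pair $(h,e)$ with $\sigma(e)\le\sigma$ has error probability at least $1/4$.

(a) Let $e=\sigma_0(h*\xi)/\|h\|_2$, where $\xi$ is standard Gaussian. Then $\mathbb Ee_t^2\le\sigma_0^2$. We have $y=h*w$, where $w=\sigma_0\xi/\|h\|_2$ if $g=0$ and $w=x+\sigma_0\xi/\|h\|_2$ if $g=h$. Reveal $w$ and the seed, which together determine the data. Each $x_t$ is determined by the seed and the past of $w$. The chain rule therefore bounds the divergence by $T\|h\|_2^2/(2\sigma_0^2)\le1/8$.

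(b) Let $m=\lfloor(K+1)/2\rfloor$. The vectors
$$b_l(k)=\sqrt{2/m}\,\cos(2\pi lk/m),\qquad k\in[m],\quad1\le l<m/2,$$
are orthonormal, and their number $L$ is at least $K/8$. By Bessel's inequality, every binary path satisfies
$$\sum_l(b_l*x)_t^2\le m. \tag{7}$$
Let $\beta=\lfloor L^{1/r}\rfloor\ge K^{1/r}/16$. Keep $\beta^r$ of the indices and label them by the words of length $r$ on $\beta$ letters. Put
$$h_l=\theta\,b_l*b_l,\qquad\theta^2=\frac{\sigma_0^2\beta}{4Tm}.$$
Each $h_l$ has memory $2m-1\le K$, and $H_l(2\pi l/m)=\theta m/2$. Cauchy–Schwarz then gives $\|h_l\|_2^2\ge\theta^2m/8$. Both size bounds follow.

The baseline will concentrate on fewer frequencies in each batch. Choose a word $l^*$ uniformly. Let $A_i$ be the set of words that agree with $l^*$ in their first $i$ letters, so that $|A_i|=\beta^{r-i}$. For $t$ in batch $i$, set
$$\eta_{l,t}=\sigma_0|A_i|^{-1/2}\,\xi_{l,t}\,\mathbb 1\{l\in A_i\},$$
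where the $\xi_{l,t}$ are independent standard Gaussians. Let $e=\sum_lb_l*\eta_l$. Since $b_l(k)^2\le2/m$ and $\sum_l\mathbb E\eta_{l,t}^2=\sigma_0^2$, we have $\mathbb Ee_t^2\le2\sigma_0^2$.

Under both hypotheses $y=\sum_lb_l*w_l$. If $g=0$, then $w_l=\eta_l$ for all $l$. If $g=h_{l^*}$, the only change is $w_{l^*}=\eta_{l^*}+\theta\,b_{l^*}*x$. Reveal $l^*$, the seed and all the $w_l$. By the chain rule, the divergence from the null to the alternative is
$$\frac{\theta^2}{2\sigma_0^2}\sum_{i=1}^r\ \sum_{t\in[t_{i-1},t_i)}|A_i|\;\mathbb E_0(b_{l^*}*x)_t^2 .$$
Under the null $y=e$. The treatments up to the end of batch $i$ are then functions of the seed, $\xi$ and $A_0,\dots,A_{i-1}$. Given these, $l^*$ is uniform on $A_{i-1}$. By (7), $\mathbb E_0(b_{l^*}*x)_t^2\le m/|A_{i-1}|$. The divergence is thus at most $\theta^2Tm/(2\sigma_0^2\beta)=1/8$. ∎

### 3.3 Counterfactual Paths and Assumptions on the Response

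The experiment predicts the effect of all treatment paths at once.

**Corollary 1 (All paths).** *Let $g$ have memory $K$, let $n=7K$ and $\delta\in(0,1/2)$, and suppose $T\ge CK\log(K/\delta)$. There is an estimate $\widetilde g$ such that, with probability at least $1-\delta$,*
$$\sup_{T'\ge1}\ \max_{x\in\{0,1\}^{T'}}\frac{\|(\widetilde g-g)*x\|_2^2}{T'}\le\|\widetilde G-G\|_\infty^2\le\frac{C\sigma(e)^2K\log(K/\delta)}{T}.$$

*Proof.* The first inequality follows from Parseval's identity. Let $\widetilde g$ minimize $\max_\Omega|\widetilde G-\widehat G|$ among responses with memory $K$. Then $\max_\Omega|\widetilde G-G|\le2\max_\Omega|\Delta|$. By Bernstein's inequality for polynomials, the derivative of $\widetilde G-G$ is at most $K\|\widetilde G-G\|_\infty$ in modulus. Every frequency is within $\pi/n$ of $\Omega$, and $\pi K/n<1/2$. Hence
$$\|\widetilde G-G\|_\infty\le4\max_\Omega|\Delta|\le8\max_{\omega,\zeta}|\Delta_\zeta(\omega)| .$$
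Apply (6) with $s^2=C\log(n/\delta)/J$ and take a union bound. ∎

By Theorem 2(b), for $K\ge5$ the worst-case value of $\|\widetilde G-G\|_\infty^2$ under a non-adaptive design is at least $c\sigma^2K^2/T$ with constant probability. By Theorem 2(a), with $h$ constant on $[K]$, no design beats $c\sigma^2K/T$.

Convex restrictions on the response, such as a rate of decay, can also be chosen after the trial without losing optimality.

**Corollary 2 (All symmetric convex models).** *Let $n\ge4$ and $T\ge Cn\log n$. Let $\mathcal G\subset\mathbb R^n$ be compact, convex and symmetric about zero, and fix $q\in\mathbb R^n$ and $\sigma>0$. For some $w\in\mathbb R^n$, the estimator $\langle w,\widehat g\rangle$ is within a universal constant factor of the minimax mean squared error for $\tau(q)$ over $g\in\mathcal G$ and $\sigma(e)\le\sigma$. The minimax is taken over all designs and estimators.*

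*Proof.* We use the modulus of continuity, as in Donoho [20]. Put $\epsilon=\sigma/\sqrt T$. By the minimax theorem,
$$\kappa:=\max\{\langle q,h\rangle:h\in\mathcal G,\ \|h\|_2\le\epsilon\}=\min_w\Big\{\epsilon\|w\|_2+\max_{g\in\mathcal G}\langle q-w,g\rangle\Big\}.$$
For the minimizing $w$, Theorem 1 bounds the mean squared error by $C\kappa^2$. For the maximizing $h$, the response $h/8$ lies in $\mathcal G$. Applying Theorem 2(a) to it gives the lower bound $c\kappa^2$. ∎

Finite memory can be relaxed when the guarantee is stated in probability.

**Corollary 3 (Infinite memory).** *Let $n\ge4$ and $T\ge Cn\log n$, and suppose $\sum_{k\ge n}|g_k|\le\eta$. Add independent $N(0,\sigma_1^2)$ noise to each outcome before the procedure uses it. For $q\in\mathbb R^n\setminus\{0\}$ and $a>0$,*
$$\mathbb P\Big(|\widehat\tau(q)-\tau(q)|^2>a\,\frac{(\sigma(e)^2+\sigma_1^2)\|q\|_2^2}{T}\Big)\le\frac Ca+\frac{\eta\sqrt T}{2\sigma_1}.$$

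*Proof.* Truncating $g$ to memory $n$ changes the conditional mean of each outcome by at most $\eta$. The two laws of the data therefore have divergence at most $T\eta^2/(2\sigma_1^2)$. Apply Theorem 1 to the truncated response, conditionally on the added noise. Then use Markov's and Pinsker's inequalities. ∎

For fixed $\sigma_1$ and $n$ of order $T/\log T$, the last term tends to zero whenever $|g_k|=O(k^{-\gamma})$ with $\gamma>3/2$. This includes the geometric decay used for inference in [1].

### 3.4 Constants in Long Trials

When the trial is long, the spectrum can be tracked slowly and a weighted average can replace (3). This gives small explicit constants.

**Theorem 3 (Within $\pi/2$ for every effect).** *Fix $K$ and $\sigma>0$. Let $\mathcal C_T$ consist of the pairs $(g,e)$ such that $g$ has memory $K$, $\max_k|g_k|\le1$, $\sigma(e)\le\sigma$ and $\max_t|e_t|\le\log T$. As $T\to\infty$, there are a design and an estimator $\check g$, independent of $q$ and $\sigma$, such that uniformly in $q\in\mathbb R^K$,*
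$$\sup_{\mathcal C_T}\mathbb E\langle q,\check g-g\rangle^2\le(2\pi+o(1))\,\sigma^2\|q\|_2^2/T .$$
*For each $q$, every design and estimator has worst-case mean squared error over $\mathcal C_T$ at least $(4-o(1))\,\sigma^2\|q\|_2^2/T$.*

The proof is in Appendix A.4. For the cumulative effect, the upper bound is $2\pi\sigma^2K/T$. This is below the value $4\sigma^2K^2/T$ of Section 2.4 for every $K\ge2$.

## 4 Inference: Confidence Intervals and Tests

The error $\widehat g-g$ is symmetric, so confidence intervals need no variance estimate. We use the device of Hartigan [21]; see also [22].

**Corollary 4 (Confidence intervals).** *Let $\alpha\in(0,1/2)$, $L=\lceil\log_2(2/\alpha)\rceil$, $n\ge4$ and $T\ge CLn\log n$. Run $L$ independent copies of the design in succession, each of length $\lfloor T/L\rfloor$. For every $g$ with memory $n$, every $e$ and every $q\in\mathbb R^n$, the closed interval spanned by the $L$ estimates contains $\tau(q)$ with probability at least $1-\alpha$. Its expected squared length is at most $CL^2\sigma(e)^2\|q\|_2^2/T$.*

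*Proof.* Equation (2) holds whatever treatments precede a block. The $L$ errors are therefore independent, and each is symmetric. They are all positive or all negative with probability at most $2^{1-L}\le\alpha$. The squared length is at most twice the sum of the squared errors, which Theorem 1 bounds. ∎

We now ask whether the treatment has any effect. By Theorem 2(a), an oracle who knows the alternative $g$, and designs the trial for it, still needs $\|g\|_2^2\ge c\sigma^2/T$. By Theorem 2(b), a non-adaptive design cannot detect all responses with memory $K\ge5$ at the level $\|g\|_2^2\ge c\sigma^2K/T$. Our design comes within logarithms of the oracle.

Reject the null hypothesis $g=0$ if, for some $\omega\in\Omega$ and some $\zeta\in\{\pm1,\pm\mathrm i\}$,
$$\#\big\{(j,k)\in\mathcal N(\omega)^2:\operatorname{Re}\bar\zeta\,(R_j(\omega)+R_k(\omega))>0\big\}\ge\frac{N^2}2+\sqrt{2N^3\log(4n/\alpha)}, \tag{8}$$
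where $N=|\mathcal N(\omega)|$.

**Theorem 4 (Detecting any effect).** *Let $\alpha\in(0,1/2)$, $n\ge4$ and $T\ge Cn\log(n/\alpha)$. The test has level at most $\alpha$ for every baseline. It rejects with probability at least $0.9$ whenever $g$ has memory $n$, $\sigma(e)\le\sigma$ for some $\sigma>0$, and*
$$\|g\|_2^2\ge\frac{C\sigma^2\log n\,\log(n/\alpha)}{T}.$$

*Proof.* Under the null, $R_j=D_j/Z_j$. Condition on everything except the signs of the patterns. Lemma 3(a) bounds the probability of each of the $4n$ events (8) by $\alpha/4n$.

For the power, let $\mathcal E=\sum_\omega|G(\omega)|^2=n\|g\|_2^2$. Frequencies with $|G|^2<\mathcal E/12n$ contribute less than $\mathcal E/12$ to this sum. Every other frequency satisfies
$$\lambda(\omega)|G(\omega)|^2\ge\mathcal E/12 \tag{9}$$
with probability $\min\{1,12|G(\omega)|^2/\mathcal E\}$. Taking one such frequency from each pair $\{\omega,-\omega\}$ gives independent events, with total $|G|^2$ at least $11\mathcal E/24$. So (9) holds for some frequency, except with probability $\exp(-11/2)<0.01$. Let $\omega$ be the first such frequency. It is a function of $\lambda$.

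The weights are independent of the $F_j$, so $\mathbb E\mu=\mathbb E\lambda(0)=1+\log n$. Hence $\mu\le25(1+\log n)$ with probability at least $0.96$. The event of Proposition 1 holds at $\omega$ with probability at least $0.975$. On these events, at least $M\ge pJ$ retained blocks satisfy $|D_j/Z_j|\le\rho$, where $\rho^2=C\sigma^2\log n/\lambda(\omega)$.

Choose $\zeta\in\{\pm1,\pm\mathrm i\}$ with $\gamma:=\operatorname{Re}\bar\zeta G(\omega)\ge|G(\omega)|/\sqrt2$, and put $t=\min\{\rho,\gamma/2\}$. By (9) and the hypotheses,
$$\frac{t^2}{\rho^2}\ge\min\Big\{1,\ \frac{c\,n\|g\|_2^2}{\sigma^2\log n}\Big\}\ge\frac{C'\log(n/\alpha)}{J},$$
where $C'$ can be made arbitrarily large by increasing the constants in the hypotheses. In particular $t\ge3\rho/M$.

Let $W$ be the count in Lemma 3 for $\xi_j=-\operatorname{Re}(\bar\zeta D_j/Z_j)$. Since $\operatorname{Re}\bar\zeta R_j=\gamma-\xi_j$ and $t<\gamma$, the left side of (8) is at least $N^2-W(t)$. By Lemma 3(a) and (b), with probability at least $0.975$ over the signs it is at least
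$$\frac{N^2}2+\frac{M^2t}{12\rho}-\sqrt{2N^3\log40}.$$
Since $M\ge pJ$ and $N\le2J$, this exceeds the threshold in (8) when $C'$ is large. The four failure probabilities sum to at most $0.1$. ∎

## 5 Discussion and Future Work

In the linear time-invariant model, the dependence of the optimal rate-achieving design on the estimand comes from fixing the design in advance. Once the experiment may respond to the baseline, one design serves every linear effect up to a constant factor.

The result has limits. It relies on linearity, on time invariance, and on a baseline that does not react to treatment. Theorem 1 requires memory at most of order $T/\log T$, and Corollary 3 allows only small tails beyond that. Its constants are very large, and we report no simulations. The procedure of Theorem 3 is the more natural starting point for practice, but its guarantee is asymptotic.

Several questions remain open. We do not know whether the factor $\pi/2$ or the two logarithms in Theorem 4 are necessary. We also do not know whether Theorem 1 holds when $T$ is only a constant multiple of the memory. Finally, it would be useful to know what survives when the response saturates, since distinct frequencies then interact.

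## Appendix A Technical Proofs

### A.1 Proof of Lemma 1

Let $c_j$ indicate that block $j$ listens, and let $a_j=\mathbb 1\{P_j(\omega)\le9F_j(\omega)\}$. The number $P_j(\omega)$ is not random, so $a_j$ is determined by $c_1,\dots,c_{j-1}$.

In a listening block, $F_{j+1}(\omega)\ge F_j(\omega)/3$. If also $a_j=0$, then $F_{j+1}(\omega)\ge3F_j(\omega)$. Since $F_1=1$ and $F_{J+1}\le n$, taking logarithms gives
$$\sum_jc_j(1-2a_j)\le\log_3n .$$
The number of probing blocks with $a_j=1$ is therefore
$$\sum_jc_ja_j+\sum_j(1-2c_j)a_j\ \ge\ \frac J4-\frac{\log_3n}2+\sum_j(1-2c_j)\Big(a_j-\frac14\Big).$$
The last sum is a martingale with increments bounded by $1$. By Azuma's inequality, it is at least $-J/16$ except with probability $\exp(-J/512)$. Finally, $\frac12\log_3n\le J/16$. ∎

### A.2 Proof of Lemma 2

Let $a=\sqrt{\Phi(\omega)}$, so that $1/\sqrt6\le a\le\sqrt n$. Let $\psi$ be the unit vector proportional to $(\cos\omega t)_{t\in[n]}$. Then $|\psi_t|\le\sqrt{2/n}$ and $|Z(\omega)|\ge|\langle z,\psi\rangle|/\sqrt2$.

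The vector $\psi$ is an eigenvector of the covariance of $u$, with eigenvalue $a^2$. So $u=a\gamma\psi+u'$, where $\gamma$ is standard normal and independent of $u'$. For fixed $u'$ and $w$, the function
$$f(\gamma)=\langle z,\psi\rangle=\sum_t\psi_t\operatorname{sign}(a\gamma\psi_t+u_t'+w_t)$$
is nondecreasing. Moreover $f(1)-f(-1)\ge2Y$, where
$$Y=\sum_t|\psi_t|\,\mathbb 1\{|u'_t+w_t|<a|\psi_t|\}.$$

Each $u_t'+w_t$ is a centered Gaussian with variance in $[1,2]$. Its density exceeds $1/10$ on $[-\sqrt2,\sqrt2]$, and $a|\psi_t|\le\sqrt2$. Hence $\mathbb EY\ge a/5$. Given $u'$, the indicators are independent, with probabilities at most $a|\psi_t|$. Hence
$$\mathbb EY^2\le a^2+a\sum_t|\psi_t|^3\le a^2+a/\sqrt2\le3a^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(Y\ge a/10)\ge1/300$.

On this event, either $f\ge a/10$ on $[1,\infty)$ or $f\le-a/10$ on $(-\infty,-1]$. Each half-line has Gaussian measure greater than $0.15$. Thus $|Z(\omega)|\ge a/(10\sqrt2)\ge a/15$ with probability at least $1/2000$. ∎

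### A.3 Proof of Lemma 3

By symmetry, for $t\ge0$,
$$2\,\mathbb EW(t)=N^2-\mathbb E\,\#\{(j,k):|\xi_j+\xi_k|\le2t\}. \tag{10}$$
Changing one sign changes $W(t)$ by at most $2N$. Part (a) follows from (10) and McDiarmid's inequality.

For (b), partition $[0,\rho]$ into at most $3\rho/2t$ intervals of length at most $2t$. By Cauchy–Schwarz, at least $2M^2t/(3\rho)-M\ge M^2t/(3\rho)$ ordered pairs $j\ne k$ have their moduli in the same interval. Each such pair satisfies $|\xi_j+\xi_k|\le2t$ with probability at least $1/2$. Substituting in (10) proves (b).

For (c), $\operatorname{HL}(\xi)>t$ implies $W(t)\ge N^2/2$. If $t\ge3\rho/M$, apply (a) and (b) to both $\xi$ and $-\xi$. If $t<3\rho/M$, the claimed bound exceeds $1$. ∎

### A.4 Proof of Theorem 3

Throughout, $T$ is large, and constants may depend on $K$ and $\sigma$. We write $\operatorname{polylog}$ for a quantity bounded by a fixed power of $\log T$.

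**Construction.** Use coin flips for the first $T_0=\lceil\sqrt T\rceil$ steps. For $k<K$, compute
$$\frac2{T_0-k}\sum_{t=k}^{T_0-1}(2x_{t-k}-1)y_t,$$
and clip it to $[-1,1]$ to obtain $\widetilde g_k$. Before clipping, this is an unbiased average of $K$-dependent terms of size $O(\log T)$. So $\delta=g-\widetilde g$ satisfies
$$\|\delta\|_1\le2K,\qquad\mathbb E\|\delta\|_1^2\le\operatorname{polylog}/\sqrt T . \tag{11}$$

Put $n=\lceil\log T\rceil$. Divide the remaining time into $J$ blocks of length $n+K$, so that $nJ=(1-o(1))T$. In block $j$, apply a pattern $x_j\in\{0,1\}^n$ preceded by its own last $K$ entries. Subtract $\widetilde g\circledast x_j$ from the last $n$ outcomes of the block. The residual is
$$r_j=\delta\circledast x_j+e_j,$$
where $e_j\in\mathbb R^n$ now denotes the corresponding stretch of the baseline. In this proof, $R_j,X_j,E_j,U_j$ are the normalized transforms of $r_j,x_j,e_j,u_j$.

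Put $\epsilon=J^{-1/2}$ and $M_1\equiv1/n$, and define
$$M_{j+1}=(1-\epsilon)M_j+\epsilon\,(|R_j|^2+1/n),\qquad m_j=\operatorname{avg}M_j,\qquad F_j=M_j/m_j .$$
The pattern is $x_j=(\mathbf 1+\operatorname{sign}u_j)/2$, where $u_j$ is a fresh Gaussian vector with spectrum $F_j$. With $a_j=m_j^{-1/2}$ and $A=\sum_ja_j$, the estimator is
$$\check G=\widetilde G+\frac{\sqrt{2\pi}}A\sum_ja_j\frac{R_j\overline{U_j}}{F_j}.$$

**Two deterministic bounds.** Let $\Lambda=1+n^2(\log T+2K)^2$. Then $1/n\le M_j\le\Lambda/n$, and $\rho_j:=(|R_j|^2+1/n)/M_j\le\Lambda$. The inequality $\log(1+s)\ge s-s^2$, valid for $s\ge-1/2$, gives
$$\log(M_{j+1}/M_j)\ge\epsilon(\rho_j-1)-\epsilon^2\Lambda^2 .$$
Summing, $\sum_j\rho_j\le J+J\epsilon\Lambda^2+\epsilon^{-1}\log\Lambda=(1+o(1))J$ at every frequency. Since $|E_j-R_j|\le\sqrt n\,\|\delta\|_1$, Minkowski's inequality gives
$$\sum_j|E_j|^2/M_j\le J\,\big(1+o(1)+n\|\delta\|_1\big)^2. \tag{12}$$

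Next, average the recursion for $M_j$ over frequencies, sum over $j$, and use $m_{J+1}\ge m_1$. This gives
$$\frac1J\sum_jm_j\le\frac1{nJ}\sum_j\|r_j\|_2^2+\frac1n\le\Big(\sigma\sqrt{\frac T{nJ}}+\|\delta\|_1\Big)^2+\frac1n=:\bar m .$$
By Jensen's inequality, $A\ge J/\sqrt{\bar m}$.

**Upper bound.** Condition on the first $T_0$ steps, which determine $\delta$ and $\bar m$. The coordinates of $u_j$ have unit variance. Given the past, we therefore have $\mathbb E[\operatorname{sign}(u_{j,t})u_{j,s}]=\sqrt{2/\pi}\;\mathbb E[u_{j,t}u_{j,s}]$. It follows that
$$Y_j=\sqrt{2\pi}\,X_j\overline{U_j}/F_j-1$$
has conditional mean zero. Its conditional second moment is at most $2\pi n/F_j\le2\pi n\Lambda$. We have $\langle q,\check g-g\rangle=(I_1+I_2)/A$, where
$$I_1=\sqrt{2\pi}\sum_ja_j\operatorname{avg}\Big(\frac{\overline QE_j\overline{U_j}}{F_j}\Big),\qquad I_2=\sum_ja_j\operatorname{avg}\big(\overline Q\,(G-\widetilde G)\,Y_j\big).$$
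Both are sums of martingale differences. Given the past, the $U_j(\omega)$ are uncorrelated, with variances $F_j(\omega)$. Also $a_j^2/F_j=1/M_j$. So (12) gives
$$\mathbb EI_1^2=\frac{2\pi}n\operatorname{avg}\Big(|Q|^2\,\mathbb E\sum_j\frac{|E_j|^2}{M_j}\Big)\le\frac{2\pi J}n\|q\|_2^2\,\big(1+o(1)+n\|\delta\|_1\big)^2 .$$
By Cauchy–Schwarz and $a_j^2\le n$, we have $\mathbb EI_2^2\le2\pi Jn^2\Lambda\|\delta\|_1^2\|q\|_2^2$. The conditional mean squared error is thus at most
$$\frac{2\pi\bar m\,\|q\|_2^2}{nJ}\big(1+o(1)+\operatorname{polylog}\cdot\|\delta\|_1\big)^2 .$$
Taking expectations and using (11) proves the upper bound.

**Lower bound.** Let $q\ne0$, put $h=q/\|q\|_2$, and fix $0<\sigma'<\sigma$. Give $\theta$ the squared-cosine density on $[-T^{-1/4},T^{-1/4}]$, which has Fisher information $\pi^2\sqrt T$. With $\xi$ standard Gaussian, set
$$g=\theta h,\qquad e=h*\big(\sigma'\xi-\tfrac\theta2\mathbf 1\big).$$
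Then $\tau(q)=\theta\|q\|_2$, and $y=h*w$ with $w_t=\theta(x_t-\tfrac12)+\sigma'\xi_t$. Reveal $w$ and the seed. Since $(x_t-\tfrac12)^2=1/4$, the Fisher information about $\theta$ is $T/(4\sigma'^2)$ under every design. By the van Trees inequality [23], the Bayes mean squared error for $\theta$ is at least
$$\Big(\frac T{4\sigma'^2}+\pi^2\sqrt T\Big)^{-1}.$$

The variable $\|h*\xi\|_2^2/T$ has mean at most $1$ and variance $O(1/T)$. Chebyshev's inequality and a Gaussian tail bound show that $(g,e)\in\mathcal C_T$ except with probability $O(1/T)$. We may clip any estimator of $\theta$ to the support of the prior, so the exceptional event contributes $O(T^{-3/2})$ to the Bayes risk. The worst-case risk over $\mathcal C_T$ is therefore at least $(4\sigma'^2-o(1))\|q\|_2^2/T$. Let $\sigma'\uparrow\sigma$. ∎
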